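# A capacity law for transient coding in arbitrary recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable recurrent network can amplify some inputs before its activity decays, and each such input provides a channel for transient coding. The symmetric part of the connectivity decides whether these inputs exist, but not how many of them reach a given gain. Here we bound this number for every linear network. We first show that amplified inputs come in cascades: a few strongly amplified inputs force the existence of many weakly amplified ones. We deduce that at most $C_K\min(N,t\Sigma)\,\gamma^{-p}$ orthogonal inputs have gain above $\gamma\ge2$ at time $t$. Here $N$ is the number of neurons, and $\Sigma$ is the total excess above one of the eigenvalues of the symmetric part. The exponent $p>1$ and the constant $C_K$ depend only on the Kreiss constant $K$, which measures the sensitivity of the network to synaptic perturbations. We obtain $p-1$ of order $1/(K\sqrt{K^2-1})$, and build networks showing that this order is optimal for all $K>1$. The result extends the Kreiss matrix theorem from the largest singular value of the propagator to all of them.

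## Significance statement

Neural circuits can represent a stimulus by amplifying it for a short time. In specific models, stronger amplification leaves room for fewer stimuli. We prove that such a trade-off holds in every linear network of given robustness, however its connections are chosen. The reason is that a robust network cannot strongly amplify one pattern in isolation.

## Introduction

Neural populations can distinguish stimuli best while their activity is still changing (Mazor and Laurent, 2005). Non-normal connectivity provides a mechanism, since it lets a stable network amplify selected inputs (Murphy and Miller, 2009; Hennequin et al., 2014). Bondanelli and Ostojic (2018) made this into a coding scheme whose channels are the amplified singular vectors of the propagator, and asked how many channels a network can carry. For a sum of random unit-rank terms of strength $\Delta$, they found the capacity $N/\Delta^2$. For general connectivity they counted the inputs amplified at short times, and left the later singular values as an open problem.

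The general tool for bounding transients is the Kreiss matrix theorem. It bounds the largest singular value of the propagator by $eKN$ (Kreiss, 1962; LeVeque and Trefethen, 1984; Spijker, 1991). For matrix powers with $K$ fixed and large, the growth can be almost linear in $N$ (Spijker et al., 2003). Nikolski (2014) proved sublinear growth under assumptions on the spectrum, and Chalmoukis et al. (2025) gave lower bounds for $K$ close to one. Arnold (2026) proved that growth in time is at most a sublinear power; see also Coine et al. (2026). All these results concern the single most amplified input.

Here we bound all the singular values. We first prove a cascade law for the energies evoked by orthogonal inputs, in which the size of the network does not appear. We then derive the capacity law. Finally, we construct networks that show how large its exponent can be. Together these results determine the best exponent minus one up to an absolute factor. Its exact value remains open.

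## Results

We consider $N$ linear rate units with arbitrary connectivity $J$. After a brief input $r_0$, the activity follows

$$\dot r=(J-I)r,\qquad r(t)=P_t\,r_0,\qquad P_t=e^{t(J-I)} .$$

Let $\sigma_1(P_t)\ge\dots\ge\sigma_N(P_t)$ be the singular values of the propagator. The capacity at gain $\gamma$ is

$$N_t(\gamma)=\#\{k:\sigma_k(P_t)>\gamma\}.$$

It is the largest number of orthonormal inputs that are mapped at time $t$ onto orthogonal outputs of norm above $\gamma$. Throughout, $C$ denotes an absolute constant.

### Robustness of the connectivity

Stability alone imposes no trade-off between gain and capacity. A sum of $N/2$ terms $\Delta uv^T$, with all the vectors exactly orthonormal, is stable for every $\Delta$ and has $N/2$ channels of gain about $\Delta/e$. For large $\Delta$, however, it is very sensitive to changes of its weights.

We measure this sensitivity by the Kreiss constant

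$$\mathcal K(A)=\sup_{\operatorname{Re}z>0}\ \operatorname{Re}z\,\|(zI-A)^{-1}\| .$$

It is the smallest number such that no complex perturbation of $A$ of norm $\delta$ creates a growth rate above $\mathcal K\delta$ (Trefethen and Embree, 2005). It is finite for every stable network. It equals one exactly when the symmetric part $J_S=(J+J^T)/2$ has no eigenvalue above one, that is, when no input is amplified.

We fix $K>1$, assume $\mathcal K(J-I)\le K$, and define

$$\rho=\sqrt{1-K^{-2}},\qquad p=\max\Big\{1+\frac1{7000K^2},\ \frac1{200\rho}\Big\},\qquad p^*=\frac{1+\rho}{2\rho}. \tag{1}$$

### Amplified inputs come in cascades

Following Hennequin et al. (2014), we rank inputs by the energy they evoke. On the time scale $t$, the mean energy evoked by $r_0$ is $r_0^TG_tr_0$, where

$$G_t=\frac1t\int_0^\infty e^{-s/t}P_s^TP_s\,ds .$$

Let $E_1\ge\dots\ge E_N$ be the eigenvalues of $G_t$, and let $n(\lambda)=\#\{k:E_k>\lambda\}$. A trajectory of constant unit norm has energy one.

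**Theorem 1 (cascade law).** *For all $t>0$ and $1\le\lambda\le\Lambda$,*

$$n(\Lambda)\le CK^3\,(\lambda/\Lambda)^{p}\;n(\lambda). \tag{2}$$

For fixed $K$, each input of energy $\Lambda$ is therefore accompanied by at least of order $(\Lambda/\lambda)^p$ inputs of energy above $\lambda$. The spectrum of $G_t$ cannot have an arbitrarily wide gap above one. Since $p>1$, the most amplified inputs also carry only a small part of the total energy.

### Capacity of an arbitrary network

The number of weakly amplified inputs is limited by $N$. It is also limited by the symmetric part of the connectivity, through

$$\Sigma=\sum_k\big(\lambda_k(J_S)-1\big)_+ .$$

The cascade law transfers both limits to every gain.

**Theorem 2 (capacity law).** *For all $t>0$ and $\gamma\ge2$,*

$$N_t(\gamma)\le CK^3\,\min(N,t\Sigma)\,(2/\gamma)^{p}. \tag{3}$$

*In particular, for every $k$,*

$$\sup_{t\ge0}\sigma_k(P_t)\le2\,\big(CK^3N/k\big)^{1/p}. \tag{4}$$

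Eq. (4) replaces the factor $N$ of the Kreiss matrix theorem by a sublinear power of $N/k$. The bound in terms of $t\Sigma$ does not depend on $N$. It shows that the eigenvalues of $J_S$, which give the initial slopes of the singular values, also limit the capacity at all later times. As $K\to1$ the exponent diverges and the right-hand side of Eq. (3) tends to zero for every $\gamma>2$.

Eq. (4) also holds for discrete-time networks, with exponent $1+1/(7000K^2)$ in place of $p$ (Appendix B).

### Implementing networks of large capacity

We next ask how large the exponent could be.

**Theorem 3.** *For every $K>1$ there is $c_K>0$ with the following property. For all $t>0$ and all integers $1\le k\le N/4$, there is a real stable connectivity with $\mathcal K(J-I)\le K$ and*

$$\sigma_k(P_t)\ge c_K\,(N/k)^{1/p^*}.$$

Let $p_c(K)$ be the supremum of the exponents for which Eq. (3) holds with some prefactor depending on $K$. Theorems 2 and 3 give $p\le p_c\le p^*$. Since $p^*-1=1/(2\rho(1+\rho)K^2)$, treating separately $\rho\le1/400$ and $\rho>1/400$ yields

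$$\frac{1}{C\,K\sqrt{K^2-1}}\ \le\ p_c(K)-1\ \le\ \frac1{2K\sqrt{K^2-1}}\qquad\text{for all }K>1. \tag{5}$$

The same bounds hold for the best exponent in Theorem 1, because the proof of Theorem 2 preserves the exponent.

## Discussion

We have shown that the trade-off between gain and capacity, found by Bondanelli and Ostojic (2018) for low-rank networks, has a counterpart in every linear network of given robustness. Their unit-rank channels have gain about $\Delta/e$ and Kreiss constant about $\Delta/4$, so they pay for gain with sensitivity. Theorem 3 shows that a network can instead keep $K$ fixed and pay with neurons. Theorem 2 shows that the number of neurons per channel must then grow faster than linearly with the gain.

The proofs draw on harmonic analysis. Theorem 1 is an eigenvalue analogue of the reverse Hölder inequality (Gehring, 1973) and, for $K$ near one, of the inequality of John and Nirenberg (1961). The Kreiss condition plays the role of a one-sided weight condition (Sawyer, 1986). Arnold (2026) used a self-improvement of this kind for the norm of a single trajectory. Counting inputs requires matrix weights that do not commute, and constants that do not depend on their size. Our use of log-determinants is inspired by Treil and Volberg (1997). Appendix A is a matrix version of the rising sun lemma of Riesz (1932), related to the maximal inequality of Yeadon (1977). A John–Nirenberg theorem for noncommutative martingales is due to Junge and Musat (2007).

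Power weights have long served to produce growth under the Kreiss condition (Spijker et al., 2003; Eisner and Zwart, 2006; Bonilla and Müller, 2021). The kernel we use for Theorem 3 is that of a standard homogeneous operator (Bagchi and Misra, 2001).

Our numerical constants are not optimized, and they are too large to be informative for small networks. We conjecture that $p_c=p^*$, but have proved only Eq. (5).

# Methods

## Method details

### The network model

We work with complex vectors. Inequalities between Hermitian matrices are in the positive semidefinite order, and $\|\cdot\|_F$ is the Frobenius norm. The Kreiss constant is unchanged by taking adjoints or transposes, and by multiplication by a positive number. We put

$$A=t(J-I),\qquad B=A-\tfrac12I,\qquad G=G_t=\int_0^\infty e^{sB^*}e^{sB}ds .$$

Then $\mathcal K(A)\le K$, the matrix $B$ is stable, and

$$B^*G+GB=-I. \tag{6}$$

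**Lemma 1.** *Let $q=(1+\rho)/(1-\rho)$. For any square matrix $A$, the following are equivalent:*

1. $\mathcal K(A)\le K$;
2. $\operatorname{Re}\langle Ax,x\rangle\le\rho\,|x|\,|(A-i\omega)x|$ *for all $x$ and all real $\omega$;*
3. $|(A+\bar z)x|^2\le q\,|(A-z)x|^2$ *for all $x$ and $\operatorname{Re}z>0$.*

*Proof.* Take $|x|=1$ and $z=\epsilon+i\omega$. Put $a=\operatorname{Re}\langle Ax,x\rangle$ and $b=|(A-i\omega)x|$. Condition 1 says that $2\epsilon a\le\rho^2\epsilon^2+b^2$ for all $\epsilon>0$. Condition 3 says that $2\epsilon a\le\rho(\epsilon^2+b^2)$ for all $\epsilon>0$. Each is equivalent to $a\le\rho b$. ∎

We prove Theorem 1 separately for the two exponents in Eq. (1).

### Cascade for arbitrary $K$

#### Averages over time

Let $\tilde B=G^{1/2}BG^{-1/2}$. By Eq. (6), $\tilde B+\tilde B^*=-G^{-1}$. On Hermitian matrices define

$$\mathcal LX=\tilde BX+X\tilde B^*,\qquad \mathcal E_\kappa=\kappa(\kappa-\mathcal L)^{-1}=\kappa\int_0^\infty e^{-\kappa s}e^{s\mathcal L}ds\quad(\kappa>0).$$

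Adjoints of these maps refer to the trace inner product. For $X,Y\ge0$ put $\beta(X,Y)=\|X^{1/2}Y^{1/2}\|^2=\lambda_{\max}(XY)$. This quantity is monotone and subadditive in each argument. We use only the following three properties.

**(a)** $\mathcal L$ is invertible, $e^{s\mathcal L}$ and $e^{s\mathcal L^*}$ preserve positivity, and $\mathcal L^*I=-G^{-1}$. In particular $e^{s\mathcal L^*}I\le I$.

**(b)** If $X\ge0$ and $g$ is nonnegative and increasing, then $\operatorname{Tr}[g(X)\mathcal LX]\le0$ and $\operatorname{Tr}[g(X)\mathcal L^*X]\le0$.

**(c)** $\beta(\mathcal E_\kappa G,\ \mathcal E_\kappa^*G^{-1})\le4K^2\kappa^2/(\kappa+1)^2$.

Property (a) is immediate. In (b), both traces equal $-\operatorname{Tr}[Xg(X)G^{-1}]$.

For (c), put $\epsilon=(\kappa+1)/2$ and $T_s=e^{s(A-\epsilon)}$. The left-hand side equals

$$\kappa^2\,\beta\Big(\int_0^\infty T_sT_s^*\,ds,\ \int_0^\infty T_s^*T_s\,ds\Big).$$

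The second factor is the squared norm of the Hankel operator on $L^2(0,\infty)$ with kernel $T_{s+s'}$ (Glover, 1984). After reflecting $s'$, this operator is a block of the convolution with $T_s\mathbf 1_{s>0}$. By Plancherel's theorem, its norm is at most $\sup_\omega\|(\epsilon+i\omega-A)^{-1}\|\le K/\epsilon$. This proves (c).

#### Energy above a given level

**Proposition 1.** *For every $\lambda\ge1$,*

$$\sum_{E_k>\lambda}\frac{E_k}\lambda\ \le\ \sum_{E_k>\lambda}\Big(2+3456K^2\log\frac{E_k}\lambda\Big). \tag{7}$$

*Proof.* Let $\Pi$ be the spectral projection of $G$ on $(\lambda,\infty)$. Set

$$V=G\Pi,\qquad U=(I-\lambda G^{-1})\Pi,\qquad\theta=12K^2\lambda,$$

and, for $j=1,2$,

$$V_j=\mathcal E_\kappa^jV,\qquad U_j=(\mathcal E_\kappa^*)^jU,\qquad X_j=\theta I+V_j,\qquad Y_j=I-U_j .$$

By (a), $0\le U_j\le\|U\|I$ with $\|U\|<1$, so $0<Y_j\le I$. We will expand $\operatorname{Tr}(VU)$ over the time scales $1/\kappa$.

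*Step 1: a bound at each scale.* We have $V\le G$ and $I-U\le\lambda G^{-1}$. By (a), $I-\mathcal E^*_\kappa I=\kappa^{-1}\mathcal E^*_\kappa G^{-1}$. Hence $I-\mathcal E_\kappa^*U\le(\lambda+\kappa^{-1})\mathcal E_\kappa^*G^{-1}$, and (c) gives

$$\beta(\mathcal E_\kappa V,\ I-\mathcal E_\kappa^*U)\le4K^2\,\frac{\lambda\kappa^2+\kappa}{(\kappa+1)^2}\le4K^2\lambda. \tag{8}$$

The matrices $V_j$ and $Y_j$ are averages of the positive matrices $e^{s\mathcal L}V$ and $I-e^{s\mathcal L^*}U$. The probability densities are $\kappa e^{-\kappa s}$ for $j=1$ and $\kappa^2se^{-\kappa s}$ for $j=2$. They are at most $2$ and $4/e$ times $(\kappa/2)e^{-\kappa s/2}$, respectively. Eq. (8) at $\kappa/2$ therefore bounds $\beta(V_1,Y_2)$ and $\beta(V_2,Y_1)$ by $32K^2\lambda/e\le\theta$. Thus

$$\beta(X_1,Y_2)\le2\theta,\qquad\beta(X_2,Y_1)\le2\theta. \tag{9}$$

*Step 2: two sums over scales.* The definition of $\mathcal E_\kappa$ gives

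$$\kappa\,\partial_\kappa\mathcal E_\kappa=\mathcal E_\kappa-\mathcal E_\kappa^2,\qquad V_1-V_2=-\kappa^{-1}\mathcal LV_2 .$$

Moreover, $\mathcal E_\kappa$ tends to zero as $\kappa\to0$ and to the identity as $\kappa\to\infty$. Let $h$ be smooth and convex with $h(0)=h'(0)=0$. By (b), $\operatorname{Tr}[h'(V_2)(V_1-V_2)]\ge0$, so

$$\kappa\,\partial_\kappa\operatorname{Tr}h(V_1)=\operatorname{Tr}[h'(V_1)(V_1-V_2)]\ \ge\ \operatorname{Tr}\big[(h'(V_1)-h'(V_2))(V_1-V_2)\big].$$

Take $h(x)=x/\theta-\log(1+x/\theta)$. Then $h'(V_1)-h'(V_2)=X_2^{-1}(V_1-V_2)X_1^{-1}$. Integrating,

$$\int_0^\infty\big\|X_1^{-1/2}(V_1-V_2)X_2^{-1/2}\big\|_F^2\,\frac{d\kappa}\kappa\le\operatorname{Tr}h(V)\le\frac{\operatorname{Tr}V}\theta. \tag{10}$$

The same argument for $U$ and $\mathcal L^*$, with $h(x)=-x-\log(1-x)$, gives

$$\int_0^\infty\big\|Y_1^{-1/2}(U_1-U_2)Y_2^{-1/2}\big\|_F^2\,\frac{d\kappa}\kappa\le-\operatorname{Tr}\log(I-U)=\sum_{E_k>\lambda}\log\frac{E_k}\lambda=:\ell. \tag{11}$$

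*Step 3: the expansion.* Since $\kappa\partial_\kappa(3\mathcal E_\kappa^2-2\mathcal E_\kappa^3)=6(\mathcal E_\kappa-\mathcal E_\kappa^2)^2$,

$$\operatorname{Tr}(VU)=6\int_0^\infty\operatorname{Tr}[(V_1-V_2)(U_1-U_2)]\,\frac{d\kappa}\kappa .$$

The integrand is the trace of the product

$$\big[X_1^{-1/2}(V_1-V_2)X_2^{-1/2}\big]\,\big[X_2^{1/2}Y_1^{1/2}\big]\,\big[Y_1^{-1/2}(U_1-U_2)Y_2^{-1/2}\big]\,\big[Y_2^{1/2}X_1^{1/2}\big].$$

Eqs. (9)–(11) and the Cauchy–Schwarz inequality yield $\operatorname{Tr}(VU)\le12\sqrt{\theta\,\ell\operatorname{Tr}V}$.

Put $n=n(\lambda)$ and $a=\sum_{E_k>\lambda}(E_k/\lambda-1)$. Then $\operatorname{Tr}(VU)=\lambda a$ and $\operatorname{Tr}V=\lambda(a+n)$, so $a^2\le1728K^2(a+n)\ell$. Hence either $a\le n$ or $a\le3456K^2\ell$. Both cases give Eq. (7). ∎

#### From one level to a power law

Fix $\lambda\ge1$. Put $x_k=E_k/\lambda$, $b=7000K^2$ and $p_1=1+1/b$. The sums below run over $x_k>1$.

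Apply Eq. (7) at the level $r\lambda$, multiply by $r^{p_1-1}$, and integrate over $r>1$. This gives

$$b\sum(x_k^{p_1}-x_k)\le\Big(\frac2{p_1}+\frac{3456K^2}{p_1^2}\Big)\sum x_k^{p_1}\le\frac b2\sum x_k^{p_1},$$

so $\sum x_k^{p_1}\le2\sum x_k$. Next, insert $\log x\le\log b+x/b$ into Eq. (7) and absorb the linear term on the left. This gives $\sum x_k\le(4+b\log b)\,n(\lambda)$. Therefore

$$(\Lambda/\lambda)^{p_1}\,n(\Lambda)\le\sum x_k^{p_1}\le CK^3n(\lambda).$$

This is Theorem 1 with the first exponent in Eq. (1).

### Cascade for $K$ close to one

**Proposition 2.** *If $\rho\le1/2$, then for every $\lambda\ge1$,*

$$\sum_{E_k>\lambda}\frac{E_k-\lambda}{E_k+\lambda}\le21\rho\,n(\lambda). \tag{12}$$

This completes Theorem 1. The second exponent in Eq. (1) matters only when $\rho\le1/200$. In that case, each $E_k>e^{100\rho}\lambda$ contributes at least $\tanh(50\rho)\ge42\rho$ to the sum. Hence $n(e^{100\rho}\lambda)\le n(\lambda)/2$, and iteration gives $n(\Lambda)\le2(\lambda/\Lambda)^{1/(200\rho)}n(\lambda)$.

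Both sides of Eq. (12) are right-continuous in $\lambda$. To prove it, we may therefore assume that $\lambda>1$ and that $\lambda$ is not an eigenvalue of $G$. Write $n=n(\lambda)$.

#### Passing to periodic signals

Let $\mathcal T$ be the space of $\mathbb C^N$-valued trigonometric polynomials of period $L$ and degree at most $d$, with $\|y\|^2=\int_0^L|y|^2ds$. The operator $D=-d/ds$ on $\mathcal T$ is skew-Hermitian. Define

$$\Theta y=\int_0^\infty e^{sB^*}y(s)\,ds,\qquad\langle Fy,y\rangle=\int_0^L\frac sL|y(s)|^2ds,\qquad W=\Theta^*\Theta+F .$$

The vector $\Theta^*x$ is the projection on $\mathcal T$ of the function $e^{sB}(I-e^{LB})^{-1}x$, $0\le s<L$. For each $L$, choose $d$ so large that the projection changes this function by at most $|x|/L$ in norm.

As $L\to\infty$, we then have $\Theta\Theta^*\to G$ and $\|F\Theta^*\|\to0$. It follows that $\|g(W)-g(\Theta^*\Theta)-g(F)\|\to0$ for every polynomial $g$ with $g(0)=0$, and by approximation for every continuous such $g$. Since $0\le F\le I$,

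$$\|(W-I)_+-(\Theta^*\Theta-I)_+\|\to0. \tag{13}$$

Let $\Pi$ now be the spectral projection of $W$ on $(\lambda,\infty)$, and put $H=(W-\lambda)(W+\lambda)^{-1}$. By Eq. (13), $\Pi$ has rank $n$ for large $L$, and $\operatorname{Tr}H_+$ converges to the left-hand side of Eq. (12).

Eq. (13) also gives $(\lambda-1)\Pi\le\Theta^*\Theta+o(1)I$. A unit eigenvector $y$ of $D$ has a single frequency, so the Kreiss bound gives $|\Theta y|\le2K/\sqrt L$. Averaging over a period keeps only the diagonal blocks of $\Pi$ on the eigenspaces of $D$. Hence

$$\Big\|\frac1L\int_0^Le^{-sD}\Pi e^{sD}ds\Big\|\to0. \tag{14}$$

#### The Kreiss condition for periodic signals

Take $y\in\mathcal T$ and $\omega\in\mathbb R$. Put $y_\omega=(D-i\omega)y$, $x=\Theta y$ and $u=y(0)$. Integration by parts gives

$$\Theta Dy=A^*x-\tfrac12x+u,\qquad\operatorname{Re}\langle FDy,y\rangle=-\tfrac12|u|^2+\tfrac1{2L}\|y\|^2 .$$

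Consequently,

$$\operatorname{Re}\langle WDy,y\rangle=\operatorname{Re}\langle A^*x,x\rangle-\tfrac12|x-u|^2+\tfrac1{2L}\|y\|^2 .$$

We have $|x|\,|\tfrac12x-u|\le\tfrac12(|x-u|+|u|)^2\le|x-u|^2+|u|^2$. Lemma 1 for $A^*$ thus gives

$$\operatorname{Re}\langle A^*x,x\rangle\le\rho\,|\Theta y|\,|\Theta y_\omega|+\rho|x-u|^2+\rho|u|^2 .$$

A periodic function exceeds its mean by at most half its total variation. Applied to $|y|^2$, this gives $|u|^2\le\|y\|^2/L+\|y\|\|y_\omega\|$.

Put $M=W+\lambda I\ge\Theta^*\Theta+I$ and $\|y\|_M^2=\langle My,y\rangle$. Combining the estimates above, and using $\rho\le1/2$ and $\operatorname{Re}\langle Dy,y\rangle=0$, we obtain

$$\operatorname{Re}\langle MDy,y\rangle\le\rho\|y\|_M\|y_\omega\|_M+\|y\|_M^2/L .$$

By the triangle inequality, $M^{1/2}(D-2/L)M^{-1/2}$ then satisfies condition 2 of Lemma 1. By that lemma, so does its adjoint. Applying the condition for the adjoint to $M^{-1/2}y$ gives

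$$-\operatorname{Re}\langle M^{-1}Dy,y\rangle\le\rho\|y\|_{M^{-1}}\|y_\omega\|_{M^{-1}}+\tfrac3L\|y\|^2_{M^{-1}} .$$

Finally, $H=I-2\lambda M^{-1}$ and $\lambda M^{-1}\le I$. So for every $\epsilon>0$,

$$2\operatorname{Re}\langle HDy,y\rangle\le2\rho\big(\epsilon\|y\|^2+\epsilon^{-1}\|y_\omega\|^2\big)+\tfrac{12}L\|y\|^2. \tag{15}$$

#### A trace inequality

Let $X$ be Hermitian on $\mathcal T$, and let $(e_m)$ be an orthonormal basis with $De_m=i\omega_me_m$. Apply Eq. (15) with $y=Xe_m$ and $\omega=\omega_m$, for which $y_\omega=[D,X]e_m$. Summing over $m$ gives

$$\operatorname{Tr}(H[D,X^2])\le2\rho\big(\epsilon\|X\|_F^2+\epsilon^{-1}\|[D,X]\|_F^2\big)+\tfrac{12}L\|X\|_F^2. \tag{16}$$

Given $Z\ge0$, take $X=f_\epsilon(Z)$ with $f_\epsilon(z)=2\epsilon^{3/2}z^2e^{-\epsilon z}$. For $z>0$,

$$\int_0^\infty f_\epsilon(z)^2\frac{d\epsilon}\epsilon=z,\qquad\int_0^\infty f_\epsilon(z)^2d\epsilon=\frac32,\qquad\int_0^\infty f_\epsilon'(z)^2\frac{d\epsilon}{\epsilon^2}=\frac32 .$$

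By Minkowski's inequality, $\int(f_\epsilon(z)-f_\epsilon(z'))^2\epsilon^{-2}d\epsilon\le\frac32(z-z')^2$ for all $z,z'\ge0$. In an eigenbasis of $Z$, the entries of $[D,X]$ are $D_{ab}(f_\epsilon(z_b)-f_\epsilon(z_a))$. Integrating Eq. (16) against $d\epsilon/\epsilon$ therefore gives

$$\operatorname{Tr}(H[D,Z])\le3\rho\big(\operatorname{rank}Z+\|[D,Z]\|_F^2\big)+\tfrac{12}L\operatorname{Tr}Z. \tag{17}$$

#### Choice of the test matrix

Appendix A, with $\delta=1/L$, provides $Z\ge0$ and $0\le Q\le I/2$ such that

$$[D,Z]+Z/L=\Pi-Q,\qquad\operatorname{rank}Z\le2n,\qquad\|[D,Z]\|_F^2\le3n/2 .$$

We have $\operatorname{Tr}(H\Pi)=\operatorname{Tr}H_+$, $\operatorname{Tr}(HQ)\le\frac12\operatorname{Tr}H_+$ and $H\le I$. Eq. (17) thus becomes

$$\tfrac12\operatorname{Tr}H_+\le\tfrac{21}2\rho\,n+\tfrac{13}L\operatorname{Tr}Z .$$

It remains to bound the last term. Solving the equation for $Z$ gives

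$$Z=\int_0^\infty e^{-s/L}e^{-sD}(\Pi-Q)e^{sD}ds\ \le\ \frac1{1-e^{-1}}\int_0^Le^{-sD}\Pi e^{sD}ds .$$

By Eq. (14), $\operatorname{Tr}Z\le2n\|Z\|=o(L)$. Letting $L\to\infty$ proves Proposition 2. ∎

### Number of amplified inputs

We now prove Theorem 2. Let $G'$ and $n'$ be defined like $G$ and $n$, with $A^*$ in place of $A$. From $e^A=\sqrt e\int_0^1e^{(1-s)B}e^{sB}ds$ and the Cauchy–Schwarz inequality,

$$|\langle P_tx,y\rangle|\le\sqrt e\,\langle Gx,x\rangle^{1/2}\langle G'y,y\rangle^{1/2}.$$

Remove the $n(\Lambda)$ leading eigenvectors of $G$ from the input space, and the $n'(\Lambda)$ leading eigenvectors of $G'$ from the output space. This changes $P_t$ by a matrix of rank at most $n(\Lambda)+n'(\Lambda)$, and leaves a matrix of norm at most $\sqrt e\,\Lambda$. Hence

$$N_t(\gamma)\le n(\gamma/\sqrt e)+n'(\gamma/\sqrt e). \tag{18}$$

Let $(x_k)$ be orthonormal eigenvectors of $G$. Eq. (6) gives $1-1/E_k=2t\langle(J_S-I)x_k,x_k\rangle$. Summing over $E_k>1$,

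$$\sum_k(1-1/E_k)_+\le2t\Sigma .$$

For $\lambda_0=2/\sqrt e$ we have $1-1/\lambda_0>1/6$. Thus $n(\lambda_0)\le\min(N,12t\Sigma)$, and the same holds for $n'$.

Theorem 1 with $\lambda=\lambda_0$ and $\Lambda=\gamma/\sqrt e$, together with Eq. (18), proves Eq. (3). Eq. (4) follows because $N_t(\gamma)\ge k$ whenever $\gamma<\sigma_k(P_t)$. ∎

### Networks of large capacity

We now prove Theorem 3. Put $\eta=1/q$, so that $1-\eta=1/p^*$, and fix an integer $m\ge1$.

#### A bank of oscillators

The kernel $(z+\bar z')^{-\eta}$ is strictly positive definite on the right half-plane, being a positive multiple of $\int_0^\infty s^{\eta-1}e^{-s(z+\bar z')}ds$. For $1\le j,l\le m$, set

$$z_j=\tfrac12+ij,\qquad\Gamma_{jl}=(z_j+\bar z_l)^{-\eta},\qquad A_1=-\Gamma^{-1/2}\operatorname{diag}(z_j)\,\Gamma^{1/2}.$$

We check condition 3 of Lemma 1 for $A_1$. For $\operatorname{Re}\zeta>0$, put $\varphi_j=(z_j-\bar\zeta)/(z_j+\zeta)$, so that $|\varphi_j|<1$. The condition asks that the matrix with entries $(q-\varphi_j\bar\varphi_l)\Gamma_{jl}$ be positive semidefinite. We have

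$$\Gamma_{jl}=g_j\bar g_l\,(1-\varphi_j\bar\varphi_l)^{-\eta},\qquad g_j=(2\operatorname{Re}\zeta)^{\eta/2}(z_j+\zeta)^{-\eta}.$$

The Taylor coefficients of $(1-x)^{-\eta}$ satisfy $c_r=c_{r-1}(r-1+\eta)/r\ge\eta\,c_{r-1}$. So $(q-x)(1-x)^{-\eta}$ has nonnegative coefficients, and the matrix is a sum of positive unit-rank matrices. Hence $\mathcal K(A_1)\le K$.

#### Coupling two banks

For a unitary matrix $O$, consider the stable matrix

$$A_2=\begin{pmatrix}A_1&0\\O&A_1^T\end{pmatrix}-KI .$$

For $\operatorname{Re}\zeta>0$ we have $|(\zeta-A_2)x|\ge\big((\operatorname{Re}\zeta+K)/K-1\big)|x|$, so $\mathcal K(A_2)\le K$. The lower left block of $e^{2\pi A_2}$ is

$$R=e^{-2\pi K}\int_0^{2\pi}e^{(2\pi-s)A_1^T}\,O\,e^{sA_1}ds .$$

Take $b_j=(z_j+m)^{-\eta}$ and $x=\Gamma^{-1/2}b$. Then $|b_j|\ge(2m)^{-\eta}$. Positivity of the kernel at the points $z_1,\dots,z_m,m$ gives $|x|^2\le(2m)^{-\eta}$. Distinct frequencies are orthogonal on $[0,2\pi]$, so

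$$x^TRx=c\operatorname{Tr}(OY),\qquad Y=\Gamma^{-1/2}\operatorname{diag}(b_j^2)\,\bar\Gamma^{-1/2},\qquad c=2\pi e^{-\pi-2\pi K}.$$

Choose $O$ so that $\operatorname{Tr}(OY)$ is the sum of the singular values of $Y$. Since $\Gamma$ has unit diagonal, $\det\Gamma\le1$. The arithmetic–geometric mean inequality then gives $\operatorname{Tr}(OY)\ge m|\det Y|^{1/m}\ge m(2m)^{-2\eta}$. Therefore

$$\|e^{2\pi A_2}\|\ge|x^TRx|/|x|^2\ge\tfrac c2\,m^{1-\eta}.$$

#### Multiple channels

Separating real and imaginary parts turns $A_2$ into a real matrix of size $4m$, unitarily equivalent to $A_2\oplus\bar A_2$. Take $m=\lfloor N/4k\rfloor\ge N/8k$. Let $A_3$ be the direct sum of $k$ copies of this real matrix, completed to size $N$ by $-I$. The connectivity $J=I+(2\pi/t)A_3$ has all the properties stated in Theorem 3. ∎

## Supplementary information

### Appendix A

**Lemma 2.** *Let $D$ be skew-Hermitian, $\Pi$ an orthogonal projection of rank $n$, and $\delta>0$. There exist $Z\ge0$ and $0\le Q\le I/2$ such that*

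$$[D,Z]+\delta Z=\Pi-Q,\qquad\operatorname{rank}Z\le2n,\qquad\|[D,Z]\|_F^2\le3n/2 .$$

*Proof.* On Hermitian matrices, put $\Phi(Z)=[D,Z]+\delta Z+\frac12I-\Pi$. The commutator $[D,Z]$ is orthogonal to $Z$ for the trace inner product. For small $h>0$, the map $Z\mapsto Z-h\Phi(Z)$ is therefore a strict contraction in Frobenius norm.

Taking the positive part is the projection on a closed convex cone, so it does not increase distances. Hence there is a fixed point $Z=(Z-h\Phi(Z))_+$. Then $h\Phi(Z)$ is the negative part of $Z-h\Phi(Z)$, so $\Phi(Z)\ge0$ and $Z\Phi(Z)=0$.

Set $Q=\frac12I-\Phi(Z)\le\frac12I$. This gives the stated equation. Let $\Omega$ be the projection on the range of $Z$, and $\Omega'=I-\Omega$. Then

$$\Phi(Z)=\Omega'\Phi(Z)\Omega'=\tfrac12\Omega'-\Omega'\Pi\Omega',\qquad\text{so}\qquad Q=\tfrac12\Omega+\Omega'\Pi\Omega'\ge0 .$$

Taking the trace of the equation gives $\operatorname{Tr}Q=n-\delta\operatorname{Tr}Z\le n$. Hence $\operatorname{rank}Z=\operatorname{Tr}\Omega\le2n$. Finally, by the orthogonality noted above,

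$$\|[D,Z]\|_F^2\le\|\Pi-Q\|_F^2\le n+\operatorname{Tr}Q^2\le3n/2 .\qquad∎$$

### Appendix B

Consider a discrete-time network $r_{j+1}=Tr_j$, with spectrum in the closed unit disc and $\|(zI-T)^{-1}\|\le K/(|z|-1)$ for $|z|>1$. We show that, for all $m\ge1$,

$$\sigma_k(T^m)\le2\,(CK^3N/k)^{1/p_1},\qquad p_1=1+\frac1{7000K^2}. \tag{19}$$

Put $a^2=m/(m+1)$ and define

$$G=\frac1{m+1}\sum_{j\ge0}a^{2j}T^{*j}T^j,\qquad S=aG^{1/2}TG^{-1/2},\qquad\mathcal LX=(m+1)(SXS^*-X).$$

Then $S^*S=I-G^{-1}/(m+1)$, which gives property (a). Since $S$ is a contraction, von Neumann's trace inequality gives $\operatorname{Tr}[g(X)SXS^*]\le\operatorname{Tr}[g(X)X]$, and likewise for $S^*$. This is property (b).

With $w=(m+1)/(\kappa+m+1)$, we have $\mathcal E_\kappa X=(1-w)\sum_jw^jS^jXS^{*j}$. The Hankel operator with entries $(a\sqrt w\,T)^{j+l}$ has norm at most $K/(1-a\sqrt w)$. Therefore

$$\beta(\mathcal E_\kappa G,\mathcal E_\kappa^*G^{-1})\le\frac{K^2(1-w)^2}{(1-a\sqrt w)^2}\le\frac{4K^2(1-w)^2}{(1-a^2w)^2}=\frac{4K^2\kappa^2}{(\kappa+1)^2},$$

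which is property (c). So Proposition 1, and the cascade law with exponent $p_1$, hold for this $G$.

Finally, $T^m=\frac1{m+1}\sum_{j=0}^mT^{m-j}T^j$ and $a^{-m}\le\sqrt e$, so Eq. (18) holds for $T^m$. With $n(\lambda_0),n'(\lambda_0)\le N$, this proves Eq. (19). ∎
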